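\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nor}[1]{\lVert{#1}\rVert}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\wh}[1]{\widehat{#1}_n}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\lm}{\lambda_{\min}}

\title{A Short Proof of the Error Bounds for\\ Learning the Optimal Tikhonov Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Vito, Fornasier and Naumova showed that a nearly optimal Tikhonov
regularization parameter can be learned from noisy data alone, when the
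solutions lie in a low-dimensional subspace and both solutions and noise are
sub-gaussian. We give a short, self-contained proof of their oracle inequality
and of their bound on the learned parameter. It uses no perturbation theorem for
eigenspaces and only one concentration inequality, which we prove in half a
page. The starting point is an exact identity: off the signal subspace, the
empirical covariance equals the noise level times a cross-covariance. The
shorter argument also gives stronger bounds. They have explicit constants and,
once the sample size exceeds the original threshold, they do not involve the
ambient dimension and they vanish with the noise level.
\end{abstract}

\noindent\textbf{Keywords:} Tikhonov regularization, parameter choice rule,
principal component analysis, sub-gaussian vectors, concentration inequalities.

\section{Introduction}

A linear inverse problem asks for a vector $X\in\R^d$, given only an indirect
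and noisy measurement
\[
Y=AX+\eta\in\R^m .
\]
Since inverting $A$ may amplify the noise, one commonly estimates $X$ by the
minimizer of the Tikhonov functional $\nor{Az-Y}^2+\alpha\nor{z}^2$
\citep{EHN96}. We write $\alpha=(1-t)/t$ with $t\in[0,1]$ and call this
minimizer $Z^t$. The best parameter $t^*$ minimizes $\nor{Z^t-X}$, and so it
depends on the unknown. Classical substitutes for $t^*$ rely on the smoothness
of $X$, on the noise level, or on heuristics involving $Y$ only; see
\citet{BL11} for a comparison.

\citet{DFN16} proposed to learn the parameter from earlier measurements
$Y_1,\dots,Y_n$. Suppose that the solutions lie in an unknown subspace of
dimension $h$. Let $\wh\Pi$ project onto the $h$ leading eigenvectors of the
empirical covariance $\wh\Sigma$ of the $Y_i$, take
$\widehat X=A^\dagger\wh\Pi Y$ as a proxy for $X$, and let $\wh t$ minimize
$\nor{Z^t-\widehat X}$. Their main result, for sub-gaussian solutions and
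sub-gaussian noise $\eta=\sigma W$, is that with probability greater than
$1-6\e^{-\tau^2}$
\begin{equation}\label{eq:old}
\nor{Z^{\wh t}-X}-\nor{Z^{t^*}-X}\lesssim\frac1{\sigma_d}B(n,\tau,\sigma),
\end{equation}
provided that
\begin{equation}\label{eq:oldcond}
n\geq C(\sqrt m+\tau)^2\max\Big\{\frac{64}{\lm^2},1\Big\},
\qquad \sigma^2<\frac{\lm}{8}.
\end{equation}
Here $C$ is a sufficiently large absolute constant, $\sigma_d$ is the least
positive singular value of $A$, $\lm$ is the least positive eigenvalue of the
covariance of $AX$, and $B$ can be written as
\begin{align}
B(n,\tau,\sigma)&=B_0(\tau,\sigma)
 +\frac{\sqrt{hm}+\sigma m+(1+\sigma)\tau\sqrt m+\tau^2}{\lm\sqrt n}
 +\frac{\sigma^3\sqrt m}{\lm},\label{eq:B}\\
B_0(\tau,\sigma)&=\Big(\sigma+\frac{\sigma^2}{\lm}\Big)(\sqrt h+\tau).
 \label{eq:B0}
\end{align}
For $A=I$ they also bound $\abs{\wh t-t^*}$.

The original proof imports a perturbation theorem for spectral projections
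\citep{ZB06} and a concentration theorem for covariance matrices
\citep[Theorem~5.39]{Ver12}. It develops separate tail bounds and a covering
argument for the norms of sub-gaussian vectors. For $A=I$ it further needs a
lower bound on $\nor Y$, obtained by conditioning on $X$ and tuning a threshold.
\citet{DKN18} refined the estimate of $\wh\Pi$ for isotropic noise, again by a
perturbation theorem, combined with a deeper covariance bound.

In this paper we prove both results from first principles, with $B_0$ in place
of $B$. Let $\Pi$ be the projection onto the subspace that carries $AX$. Four
observations shorten the argument.
\begin{itemize}
\item The projection $I-\Pi$ annihilates every training signal, so that
$(I-\Pi)\wh\Sigma$ contains $\sigma$ as an exact factor. Dividing by the leading
eigenvalues of $\wh\Sigma$ bounds $\nor{\wh\Pi-\Pi}$. No spectral gap has to be
established.
\item The noise in the new datum enters only through $\wh\Pi W$, which lies in a
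space of dimension $h$. The norm of $Y$, which may grow with $m$, is never
estimated.
\item The norm bounds for sub-gaussian vectors are the case $n=1$ of the
covariance bound. Thus one lemma supplies all the concentration.
\item For $A=I$, the trivial inequality $\abs{\wh t-t^*}\le1$ replaces the
conditioning argument.
\end{itemize}

The devices we use have precedents. The division by the leading eigenvalues is
the simplest instance of the residual argument of \citet{DK70}, and \citet{LHZ20}
give another short route to subspace bounds for low-rank matrices. Subspace
errors that vanish with the noise were obtained by \citet{Nad08} for isotropic
noise and, through the $\sin\theta$ theorem, by \citet{VN17} for bounded
non-isotropic noise. The independence of a learned projection from new noise is
a familiar tool in denoising; see for example \citet{AA26}. The proof of our
concentration lemma is that of \citet[Proposition~2]{Zhi24}, which goes back to
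Catoni's PAC-Bayesian method; we phrase it with Jensen's inequality in place of
relative entropy. A related averaging argument appears in \citet{LPC25}. Our
contribution is the resulting short proof, together with the sharper bounds.

Section~\ref{sec:setting} fixes the model. Section~\ref{sec:conc} proves the
oracle inequality. Section~\ref{sec:ex} shows that the term $\sigma^2/\lm$ is
needed and then treats the case $A=I$. Section~\ref{sec:end} concludes, and
Appendix~\ref{sec:app} proves the concentration lemma.

\section{Setting}\label{sec:setting}

We write $\nor\cdot$ for the Euclidean and the spectral norm, $M^\dagger$ for
the pseudo-inverse, and $v\otimes w=vw^T$. The symbol $\lesssim$ hides an
absolute constant. For a random vector $\xi$ we put
\[
\Sigma_\xi=\E[\xi\otimes\xi],\qquad
\nor\xi_{\psi_2}=\sup_{\nor v=1}\,\sup_{q\ge1}\,
q^{-1/2}\,\E[\abs{\scal\xi v}^q]^{1/q}.
\]
The choice $q=2$ shows that $\nor{\Sigma_\xi}\le2\nor\xi_{\psi_2}^2$.

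All projections are orthogonal. We recall that two projections $P,P'$ of the
same rank satisfy
\begin{equation}\label{eq:angle}
\nor{P'-P}=\nor{(I-P)P'}.
\end{equation}
Indeed, if the columns of $U$ and $U'$ are orthonormal bases of their ranges,
then $\nor{(I-P)P'}^2$ and $\nor{(I-P')P}^2$ both equal $1-s^2$, where $s$ is
the least singular value of the square matrix $U^TU'$. Now apply Pythagoras'
theorem to $(P'-P)y=P'(I-P)y-(I-P')Py$.

The model is that of \citet{DFN16}.

\begin{assumption}\label{ass}
The datum is $Y=AX+\sigma W$ with $\sigma>0$, where
\begin{enumerate}[a)]
\item $A\in\R^{m\times d}$ is injective and $\nor A=1$;
\item $\nor X_{\psi_2}\le1$ and $\Sigma_X$ has rank $h\ge1$;
\item $W$ is centered, independent of $X$, and $\nor W_{\psi_2}\le1/\sqrt2$.
\end{enumerate}
The training data are $Y_i=AX_i+\sigma W_i$, where
$(X,W),(X_1,W_1),\dots,(X_n,W_n)$ are independent and identically distributed.
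\end{assumption}

As in that paper, a non-injective $A$ is handled by restricting it to
$(\ker A)^\perp$ and replacing $X$ with its projection onto that space.

\subsection{Distribution dependent quantities}

Let $\mathcal W$ be the range of $\Sigma_{AX}$, let $\Pi$ be the projection onto
$\mathcal W$, and let $\lm$ be the least positive eigenvalue of $\Sigma_{AX}$.
Then $\dim\mathcal W=h$, $\Pi AX=AX$ almost surely, and $\lm\le2$.
Condition~c) gives
\begin{equation}\label{eq:moments}
\Sigma_Y=\Sigma_{AX}+\sigma^2\Sigma_W,\qquad
\E[W\otimes Y]=\sigma\Sigma_W,\qquad 0\preceq\Sigma_W\preceq I.
\end{equation}
For $t\in[0,1]$, the regularized solution and its error are
\[
Z^t=t\,(tA^TA+(1-t)I)^{-1}A^TY,\qquad R(t)=Z^t-X,
\]
and $t^*$ is any minimizer of $\nor{R(t)}$ on $[0,1]$. We also set
$\eta=\sigma W$ and $Q=AA^\dagger$.

\subsection{Empirical quantities}

Define
\[
\wh\Sigma=\frac1n\sum_{i=1}^nY_i\otimes Y_i,\qquad
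\wh\Gamma=\frac1n\sum_{i=1}^nW_i\otimes Y_i .
\]
The cross-covariance $\wh\Gamma$ is used only in the analysis. Since
$(I-\Pi)Y_i=\sigma(I-\Pi)W_i$, we have almost surely the identity
\begin{equation}\label{eq:key}
(I-\Pi)\,\wh\Sigma=\sigma\,(I-\Pi)\,\wh\Gamma .
\end{equation}
Let $\wh\Pi$ project onto the span of $h$ orthonormal eigenvectors of
$\wh\Sigma$ with the largest eigenvalues, ties being broken by any measurable
rule. Set
\[
\widehat X=A^\dagger\wh\Pi Y,\qquad \widehat\eta=Y-\wh\Pi Y,\qquad
\wh R(t)=Z^t-\widehat X,
\]
and let $\wh t$ be any minimizer of $\nor{\wh R(t)}$ on $[0,1]$.

\section{Concentration inequalities}\label{sec:conc}

We work under the conditions
\begin{equation}\label{eq:cond}
n\ge C_0\,\frac{m+\tau^2}{\lm^2},\qquad \sigma^2<\frac{\lm}2,
\end{equation}
which follow from \eqref{eq:oldcond}. One may take $C_0=3\cdot10^6$; we have not
tried to optimize it. Our only probabilistic tool is the following standard
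estimate, proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem}
Let $\xi$ take values in a subspace of dimension $k\ge1$, with
$\nor\xi_{\psi_2}\le K$, and let $\xi_1,\dots,\xi_n$ be independent copies of
$\xi$. For $\tau>0$ and $0<\theta\le1$, each of the bounds
\begin{align}
\Big\lVert\frac1n\sum_{i=1}^n\xi_i\otimes\xi_i-\Sigma_\xi\Big\rVert
 &\le22K^2\Big(\theta+\frac{3k+2\tau^2}{n\theta}\Big),\label{eq:cov}\\
\nor\xi^2&\le90K^2(k+\tau^2)\label{eq:norm}
\end{align}
holds with probability greater than $1-\e^{-\tau^2}$.
\end{lemma}

We first compare the two projections.

\begin{proposition}\label{prop}
Let $\tau>0$, assume \eqref{eq:cond}, and put $\delta=176\sqrt{6(m+\tau^2)/n}$.
With probability greater than $1-\e^{-\tau^2}$,
\begin{equation}\label{eq:proj}
\nor{\wh\Pi-\Pi}\le\frac{2\sigma\delta+\sigma^2}{\lm}
\le\frac\sigma2+\frac{\sigma^2}{\lm}.
\end{equation}
\end{proposition}

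\begin{proof}
By \eqref{eq:cond}, $\delta\le\lm/4$ and $\sigma\le1$. Hence the vector
$\xi=(Y,W)\in\R^{2m}$ satisfies
$\nor\xi_{\psi_2}^2\le\nor Y_{\psi_2}^2+\nor W_{\psi_2}^2
\le(1+1/\sqrt2)^2+1/2\le4$. Apply \eqref{eq:cov} to $\xi$ with $K=2$ and
$\theta=\delta/176$, and read off two blocks of the matrix. With probability
greater than $1-\e^{-\tau^2}$,
\[
\nor{\wh\Sigma-\Sigma_Y}\le\delta,\qquad
\nor{\wh\Gamma-\sigma\Sigma_W}\le\delta .
\]
Let $T=\wh\Sigma-\frac{\sigma^2}2I$, which has the same eigenvectors as
$\wh\Sigma$, in the same order. By \eqref{eq:key} and
$\nor{\Sigma_W-\frac12I}\le\frac12$,
\[
\nor{(I-\Pi)T}\le\sigma\nor{\wh\Gamma-\tfrac\sigma2I}
\le\sigma\delta+\tfrac12\sigma^2 .
\]
By \eqref{eq:moments}, $\scal{Tv}v\ge\lm-\delta-\sigma^2/2\ge\lm/2$ for every
unit vector $v\in\mathcal W$. By the min--max principle, the $h$ largest
eigenvalues of $T$ are at least $\lm/2$. So every unit vector $u$ in the range
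of $\wh\Pi$ has the form $u=Tv$ with $\nor v\le2/\lm$, and
\[
\nor{(I-\Pi)u}\le\nor{(I-\Pi)T}\,\nor v\le\frac{2\sigma\delta+\sigma^2}{\lm}.
\]
The claim follows from \eqref{eq:angle}.
\end{proof}

The shift by $\sigma^2/2$ serves only to give $\sigma^2/\lm$ the coefficient
one, which we use in Section~\ref{sec:AisI}. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\tau>0$, assume \eqref{eq:cond}, and let $B_0=B_0(\tau,\sigma)$ be as in
\eqref{eq:B0}. With probability greater than $1-3\e^{-\tau^2}$, all of the
following hold:
\begin{align*}
\nor{\widehat X-X}&\le\frac{12B_0}{\sigma_d}, &
\nor{Q\widehat\eta-Q\eta}&\le12B_0,\\
\nor{Z^{\wh t}-X}-\nor{Z^{t^*}-X}&\le\frac{24B_0}{\sigma_d}, &
\sup_{0\le t\le1}\big\lvert\nor{\wh R(t)}-\nor{R(t)}\big\rvert
 &\le\frac{12B_0}{\sigma_d}.
\end{align*}
\end{theorem}

\begin{proof}
Conditionally on the training data, each of $AX$ and $\wh\Pi W$ lies in a fixed
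subspace of dimension $h$, and their sub-gaussian norms are at most $1$ and
$1/\sqrt2$. By \eqref{eq:norm} and Proposition~\ref{prop}, with probability
greater than $1-3\e^{-\tau^2}$ we have \eqref{eq:proj} and
\[
\nor{AX}\le10(\sqrt h+\tau),\qquad \nor{\wh\Pi W}\le7(\sqrt h+\tau).
\]
On this event the vector
\[
D=\wh\Pi Y-AX=(\wh\Pi-\Pi)AX+\sigma\wh\Pi W
\]
has norm at most $(12\sigma+10\sigma^2/\lm)(\sqrt h+\tau)\le12B_0$. Three of the
four bounds follow, because $\eta-\widehat\eta=D$ and
$R(t)-\wh R(t)=\widehat X-X=A^\dagger D$. The remaining one comes, as in
\citet{DFN16}, from the minimality of $\wh t$:
\[
\nor{Z^{\wh t}-X}\le\nor{Z^{t^*}-\widehat X}+\nor{\widehat X-X}
\le\nor{Z^{t^*}-X}+2\nor{\widehat X-X}.\qedhere
\]
\end{proof}

These are the four estimates in the theorem of \citet[Section~3]{DFN16}, among
them \eqref{eq:old}. Since $B_0\le B$ and \eqref{eq:oldcond} implies
\eqref{eq:cond}, that theorem is proved in full. The next two remarks are not
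needed later.

\begin{remark}
The first inequality in \eqref{eq:proj} contains the original bound on
$\nor{\wh\Pi-\Pi}$, with an extra factor $\sigma$ in the sampling term. If
$\Sigma_W=I$, the same proof with $T=\wh\Sigma-\sigma^2I$ gives
$\nor{\wh\Pi-\Pi}\le2\sigma\delta/\lm$. This contains the original bound for
isotropic noise.
\end{remark}

\begin{remark}
The independence of $(X,W)$ from the training data was used only to bound
$\wh\Pi W$. Without it we still have
$\nor{\wh\Pi W}\le\nor{\Pi W}+\nor{\wh\Pi-\Pi}\nor W$. Then \eqref{eq:norm} and
\eqref{eq:proj} give, with probability greater than $1-4\e^{-\tau^2}$,
\[
\nor D\lesssim B_0+\frac{\sigma^2(\delta+\sigma)}{\lm}(\sqrt m+\tau)
\lesssim B(n,\tau,\sigma).
\]
So the original bounds also follow when $Y$ is one of the training data.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{A rare signal and Bernoulli noise in two dimensions}

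The term $\sigma^2/\lm$ cannot be removed from $B_0$. To see this, let $A=I$ on
$\R^2$ and let $W=\pm\frac12(1,1)^T$ with equal probabilities. For $\tau\ge2$,
let $X=(\tau,0)^T$ with probability $p=7\e^{-\tau^2}$, and $X=0$ otherwise. Then
$h=1$, $\lm=p\tau^2$, and $\nor X_{\psi_2}\le\tau(2\e\ln(1/p))^{-1/2}\le1$. For
$\sigma^2=\lm/10$ we get
\[
\Sigma_Y=\frac{\lm}{40}\begin{pmatrix}41&1\\1&1\end{pmatrix},
\]
whose leading eigenvector makes an angle $\phi>0$ with the first axis, the same
for all $\tau$. By the law of large numbers, $\wh\Pi$ tends almost surely to the
projection onto this eigenvector. For large $n$, the error
$\nor{\widehat X-X}\ge\nor{(I-\wh\Pi)X}$ therefore exceeds $\frac\tau2\sin\phi$
with probability greater than $6\e^{-\tau^2}$. On the other hand,
$\sigma(\sqrt h+\tau)\to0$ as $\tau\to\infty$.

\subsection{The case $A=I$}\label{sec:AisI}

Now let $m=d$ be arbitrary and $A=I$, so that $Z^t=tY$. Following
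\citet{DFN16}, we assume that the signal is rarely small:
\begin{equation}\label{eq:small}
\mathbb P[\nor X<r]\le2\exp(-1/r^2)\qquad\text{for all }r>0 .
\end{equation}

\begin{theorem}\label{thm:param}
Let $\tau\ge1$ and assume \eqref{eq:cond} and \eqref{eq:small}. With probability
greater than $1-4\e^{-\tau^2}$,
\[
\abs{\wh t-t^*}\le\frac{\sigma^2}{\lm}+15\,\sigma\tau(\sqrt h+\tau).
\]
\end{theorem}

\begin{proof}
Put $\Delta=\abs{\wh t-t^*}$, $\epsilon=\nor{\wh\Pi-\Pi}$ and
$w=\sigma\nor{\Pi W}=\nor{\Pi Y-X}$. The points $\wh tY$ and $t^*Y$ are the
points of the segment $[0,Y]$ nearest to $\wh\Pi Y$ and to $X$. The nearest
point map is $1$-Lipschitz, so
\[
\Delta\nor Y\le\nor{\wh\Pi Y-X}\le\epsilon\nor Y+w .
\]
If $\Delta>\epsilon$, then $\nor X\le\nor Y+w$ and $\Delta\le1$ give
\[
(\Delta-\epsilon)\nor X\le(\Delta-\epsilon)\nor Y+w\le2w .
\]
Thus $\Delta\le\epsilon+2w/\nor X$ whenever $X\ne0$. By \eqref{eq:proj},
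\eqref{eq:norm} and \eqref{eq:small}, with probability greater than
$1-4\e^{-\tau^2}$ we have
\[
\epsilon\le\frac\sigma2+\frac{\sigma^2}{\lm},\qquad
w\le7\sigma(\sqrt h+\tau),\qquad \nor X\ge\frac1\tau ,
\]
and the claim follows.
\end{proof}

The original theorem for $A=I$ assumes $\tau\ge1$, \eqref{eq:oldcond},
\eqref{eq:small} and, in addition, $\sigma<\e^{1-16\tau^2}$. It states that,
with probability greater than $1-6\e^{-\tau^2}$,
\[
\abs{\wh t-t^*}\le\frac1{\lm}\Big(\sqrt{\frac dn}+\frac\tau{\sqrt n}
+\sigma^2\Big)+\sigma\ln\Big(\frac\e\sigma\Big)(\sqrt h+\tau).
\]
The additional assumption gives $\ln(\e/\sigma)>16\tau^2\ge15\tau$. Hence
Theorem~\ref{thm:param} implies this inequality exactly as written, with no
hidden constant.

\section{Conclusions and future directions}\label{sec:end}

The guarantees of \citet{DFN16} follow from the identity \eqref{eq:key} and one
concentration lemma. The proof also shows that a training set of size of order
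$(m+\tau^2)/\lm^2$ is enough for every small noise level: the excess error is
$\mathcal O(\sigma)$ as $\sigma\to0$ with $n$ fixed. The bound \eqref{eq:B}
gives this rate only when $n$ grows like $\sigma^{-2}$.

We have kept the original order of the sample size and do not claim that its
dependence on $m$ and $\lm$ is optimal. It would also be interesting to adapt
the argument to solutions on a nonlinear manifold, where a local version of
\eqref{eq:key} would acquire a curvature term.

\appendix

\section{Sub-gaussian vectors}\label{sec:app}

The argument below follows \citet[Section~2.1]{Zhi24}.

\begin{proof}[Proof of Lemma~\ref{lem}]
We may assume that $\xi\in\R^k$ and $K=1$. Let
\[
M=\frac\theta{44}\sum_{i=1}^n(\xi_i\otimes\xi_i-\Sigma_\xi),\qquad
\mathcal B=\{(u,v)\in\R^k\times\R^k:\nor u\le2,\ \nor v\le2\}.
\]
Fix $(u,v)\in\mathcal B$ and put $\chi=\scal\xi u\scal\xi v/44$. The
Cauchy--Schwarz inequality, $j^j\le\e^jj!$ and $8\e<22$ give
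$\E[\abs\chi^j]\le(8j/44)^j\le2^{-j}j!$ for all integers $j\ge1$. Therefore
\[
\E[\e^{\theta\chi}]\le1+\theta\,\E[\chi]+\sum_{j\ge2}(\theta/2)^j
\le\exp\big(\theta\,\E[\chi]+\theta^2/2\big),
\]
and independence yields $\E[\e^{\scal{Mu}v}]\le\e^{n\theta^2/2}$.

For each realization of $M$, choose unit vectors $u_0,v_0$ with
$\scal{Mu_0}{v_0}=\nor M$. Let $\mathcal B_0\subset\mathcal B$ be the product of
the unit balls centered at $u_0$ and $v_0$. Its volume is
$\abs{\mathcal B_0}=4^{-k}\abs{\mathcal B}$, and by bilinearity the mean of
$\scal{Mu}v$ over $\mathcal B_0$ is $\nor M$. By Jensen's inequality,
\[
\e^{\nor M}\le\frac1{\abs{\mathcal B_0}}\int_{\mathcal B_0}\e^{\scal{Mu}v}\,du\,dv
\le\frac{4^k}{\abs{\mathcal B}}\int_{\mathcal B}\e^{\scal{Mu}v}\,du\,dv .
\]
Taking expectations gives $\E[\e^{\nor M}]\le4^k\e^{n\theta^2/2}$. Since
$4<\e^{3/2}$, Markov's inequality shows that
$\nor M\le(n\theta^2+3k+2\tau^2)/2$ with probability greater than
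$1-\e^{-\tau^2}$. This is \eqref{eq:cov}.

For $n=\theta=1$, \eqref{eq:cov} implies
$\nor\xi^2\le\nor{\Sigma_\xi}+22(1+3k+2\tau^2)\le90(k+\tau^2)$, which is
\eqref{eq:norm}.
\end{proof}

\end{document}
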